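# A short proof of the minimax rates for testing Sobol components of anisotropic functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adaptation; Anisotropy; Besov spaces; Chi-square tests; Hyperbolic wavelets; Minimax separation rate

**Abstract.** Aston, Autin, Claeskens, Freyermuth and Pouet gave the minimax and adaptive minimax rates for detecting a Sobol component of a function in an anisotropic Besov ball, observed in Gaussian white noise. We derive both rates from one short and elementary argument. The empirical energy is summed over a cone of resolution levels, so that the dimension and the bias are each bounded by a geometric series. The vertices of the same cones supply the lower bound. The original tests use boxes of levels. We show that they miss the stated rates for components involving two or more variables, and that they attain them on a smaller ball once their degrees of freedom are corrected.

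## 1. Introduction

Whether a function of several variables is additive, or depends on a given variable, is decided by which of its Sobol components vanish. Aston et al. [2] studied the detection of one such component under anisotropic smoothness. Their main result consists of their Theorems 4.1 and 4.2. The separation rate is $\varepsilon^{4\gamma/(1+4\gamma)}$ when the smoothness vector is known, and $(\varepsilon^4\log\log\varepsilon^{-1})^{\gamma/(1+4\gamma)}$ when only its harmonic sum $\gamma^{-1}$ is known. Their proof, the only one we know of, has four separate parts and draws on concentration inequalities for central and noncentral chi-square laws.

We prove the two rates together, for the same hypotheses, the same balls and the same range of parameters. The proof has three steps: a count of levels, an application of Chebyshev's inequality, and a second moment. It quotes no result from [2], and its constants depend on the smoothness only through $\gamma$.

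The theorems of [2] also assert that particular tests, built on boxes of levels, attain these rates. For components of one variable this is true, and we prove it. **For components of two or more variables this assertion is false as printed**, as Proposition 5.1 shows. We prove both natural corrections: one keeps the ball and replaces boxes by cones, and the other keeps the boxes and shrinks the ball.

The probabilistic ideas below are classical. Chi-square tests and priors with random signs come from Ingster [6]; see also Ingster and Suslina [9] and Baraud [3]. The $\log\log$ cost of adaptation, and its proof by mixing over resolution levels, are due to Spokoiny [13]. Our quantile bound is a crude form of Lemma 1 of Laurent and Massart [10]. Schluttenhofer and Johannes [12] develop this scheme nonasymptotically for classes defined by tails along a fixed ordering of the coefficients. For anisotropic Sobolev ellipsoids, Ingster and Stepanova [8] and Ingster et al. [7] obtain sharp asymptotics by solving an extremal problem.

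The difficulty specific to [2] is that its ball constrains each hyperbolic level separately. Such conditions do not describe the classical anisotropic Besov spaces exactly; see Abry et al. [1] and Schäfer et al. [11]. Reshaping a set of levels to remove logarithmic factors is a known device in sparse grid approximation, for instance in Griebel and Knapek [5]. Our contribution is a single cone whose translates serve all smoothness vectors, and the joint proof that results.

Sections 2 and 3 fix the notation and the testing problem. Section 4 states the two theorems, Section 5 deals with boxes, and Section 6 concludes. All proofs are in the appendix, and Section A.1 contains the entire proof of the two theorems.

## 2. Hyperbolic wavelet coefficients

Take a periodized orthonormal wavelet basis $\{\phi,\ \psi_{j,k}: j\in\mathbb N,\ 0\le k<2^j\}$ of $L_2([0,1))$, where $\mathbb N=\{0,1,\dots\}$. Its $d$-fold tensor products form the hyperbolic basis of $L_2([0,1)^d)$.

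The *orientation* $i\in\{0,1\}^d$ of a product has $i_u=1$ when its $u$-th factor is a wavelet. Its *level* $j\in\mathbb N^d$ lists the scales of the factors, with $j_u=0$ when $i_u=0$. Write $|j|=\sum_u j_u$. The coefficients of $f$ with orientation $i$ and level $j$ form a vector $\theta^i_j\in\mathbb R^{2^{|j|}}$. The Sobol component $f_i$ is the part of the expansion with orientation $i$, so that
$$\|f_i\|_2^2=\sum_j\|\theta_j^i\|^2,$$
where $\|\cdot\|$ is the Euclidean norm.

We fix an orientation $i\ne0$, put $m=|i|$, and relabel the variables so that $i_1=\dots=i_m=1$. Its levels are identified with $\mathbb N^m$, and we write $\theta_j$ for $\theta^i_j$.

## 3. Model and minimax criterion

We observe $dY_\varepsilon(x)=f(x)\,dx+\varepsilon\,dW(x)$ on $[0,1)^d$, where $W$ is a Brownian sheet and $0<\varepsilon<e^{-e}$. Equivalently, each coefficient is observed with an independent $N(0,\varepsilon^2)$ error. The observed version of $\theta_j$ is denoted by $\hat\theta_j$.

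Fix $\alpha\in(0,\frac12)$ and $R,\gamma>0$. We consider smoothness vectors $s\in(0,\infty)^d$ with
$$\sum_{u=1}^m\frac{\gamma}{s_u}=1.\tag{1}$$
The two settings of [2] are described by a set $\mathcal S$ of such vectors and a factor $\ell$.

- **Known smoothness:** $\mathcal S=\{s\}$ and $\ell=1$.
- **Adaptive setting:** $m\ge2$, $\mathcal S$ consists of all solutions of (1), and $\ell=\log\log\varepsilon^{-1}$.

Given smoothness balls $\mathcal F^s(R)$ and a rate $r=r_\varepsilon$, the hypotheses are
$$\mathcal H_0=\{f:\|f\|_2\le R,\ f_i=0\},\qquad 
\mathcal H_a(C)=\bigcup_{s\in\mathcal S}\{f\in\mathcal F^s(R):\|f_i\|_2\ge Cr\}.$$
The risk of a test $\Delta$ is
$$\mathcal R_\varepsilon(\Delta,C)=\sup_{f\in\mathcal H_0}\mathbb P_f(\Delta=1)+\sup_{f\in\mathcal H_a(C)}\mathbb P_f(\Delta=0).$$

The next definition combines Definitions 3.1 and 3.2 of [2].

**Definition 3.1.** The rate $r$ is the *(adaptive) minimax rate*, and the tests $(\Delta_\varepsilon)$ are *optimal*, if there are constants $C_+,C_->0$ such that:

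1. (Upper bound) $\sup_{0<\varepsilon<e^{-e}}\mathcal R_\varepsilon(\Delta_\varepsilon,C)\le\alpha$ for all $C>C_+$;
2. (Lower bound) $\inf_{0<\varepsilon<e^{-e}}\inf_\Delta\mathcal R_\varepsilon(\Delta,C)>\alpha$ for all $0<C<C_-$.

We write $A\lesssim B$ when $A\le cB$ for a constant $c$ depending only on $m,\gamma,R,\alpha$. We write $A\asymp B$ when also $B\lesssim A$.

## 4. Optimal tests for one orientation

**Definition 4.1** *(Besov ball, as in [2]).* The ball $B^s_{2,\infty}(R)$ consists of the $f\in L_2([0,1)^d)$ whose coefficients satisfy, in every nonzero orientation and at every level,
$$\|\theta_j\|\le R\,2^{-\max_u j_us_u}.$$

**Definition 4.2** *(Test of a family).* For a finite nonempty set $\Lambda\subset\mathbb N^m$, put
$$T_\Lambda=\varepsilon^{-2}\sum_{j\in\Lambda}\|\hat\theta_j\|^2,\qquad D_\Lambda=\sum_{j\in\Lambda}2^{|j|}.$$
The test of a family of $K$ such sets rejects $\mathcal H_0$ if $T_\Lambda>\chi_{1-\alpha/(2K)}(D_\Lambda)$ for some member $\Lambda$. Here $\chi_\beta(D)$ is the $\beta$-quantile of the chi-square law with $D$ degrees of freedom.

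**Definition 4.3** *(Cone).* The cone with vertex $v\in\mathbb N^m$ is
$$\Lambda(v)=\Big\{j\in\mathbb N^m:\ \sum_{u=1}^m(j_u-v_u)_+\le\tfrac13\|j-v\|_1\Big\}.$$

Thus, starting from $v$, each step to a finer scale must be paid for by two steps to coarser scales in other variables.

In both settings define $t$, $r$ and the vertex attached to $s$ by
$$2^{-t}=(\varepsilon^4\ell)^{1/(1+4\gamma)},\qquad r=2^{-\gamma t},\qquad v(s)=\big(\lfloor\gamma t/s_u\rfloor\big)_{u\le m}.\tag{2}$$
Let $\mathcal V=\{v(s):s\in\mathcal S\}$. The *cone test* is the test of the family $(\Lambda(v))_{v\in\mathcal V}$.

### 4.1. Known smoothness

**Theorem 4.1.** *Let $m\ge1$, $\mathcal S=\{s\}$ and $\mathcal F^s(R)=B^s_{2,\infty}(R)$. Then the cone test is optimal, and the minimax rate is*
$$r=\varepsilon^{4\gamma/(1+4\gamma)}.$$

Here the cone test is a single chi-square test, with type I error exactly $\alpha/2$.

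### 4.2. Adaptation to the anisotropy

**Theorem 4.2.** *In the adaptive setting, let $\mathcal F^s(R)=B^s_{2,\infty}(R)$. Then the cone test is optimal, and the adaptive minimax rate is*
$$r=(\varepsilon^4\log\log\varepsilon^{-1})^{\gamma/(1+4\gamma)}.$$

The test uses only $\gamma$, $\alpha$ and $\varepsilon$. The alternative includes all solutions of (1), however unbalanced.

## 5. Tests built on boxes

The statistics of [2] correspond to the boxes
$$Q(v)=\{j\in\mathbb N^m: j_u<\max(v_u,1)\text{ for all }u\}.$$
For known smoothness there is one box, with $v_u=\lceil\gamma t/s_u\rceil$. In the adaptive setting the family is indexed by all $v\in\mathbb N^m$ with $|v|=\lceil t\rceil$. We call the tests of these families the *box tests*.

The procedures printed in [2] differ from the box tests in one respect. Their quantiles use $2^{|v|}$ degrees of freedom, whereas the true number is
$$D_{Q(v)}=\prod_{u=1}^m\big(2^{\max(v_u,1)}-1\big)\le 2^{|v|}.$$

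**Proposition 5.1.** *Let $m\ge2$ and $\mathcal F^s(R)=B^s_{2,\infty}(R)$. In both settings, and for every $C>0$, the box test and the printed procedure have risk larger than $\alpha$ along a sequence $\varepsilon\to0$.*

The step that fails in [2] is the bound on the energy outside a box, used in the proofs of its Propositions A.1 and A.3. A bound of that order does hold, for a suitable box, when the smoothness condition is imposed on directional tails.

**Definition 5.1** *(Nikolskii-type ball).* The ball $N^s(R)\subset B^s_{2,\infty}(R)$ consists of the $f\in L_2([0,1)^d)$ such that, in every nonzero orientation,
$$\sum_{j:\,j_u\ge n}\|\theta_j\|^2\le R^24^{-ns_u}\qquad\text{for all }u\text{ and all }n\in\mathbb N.$$

**Proposition 5.2.** *For $\mathcal F^s(R)=N^s(R)$, the rates are those of Theorems 4.1 and 4.2, and the box tests are optimal. For $m=1$, the printed procedure is optimal over $B^s_{2,\infty}(R)$.*

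## 6. Discussion

A cone lies between the box $\{j:j_u\le v_u\text{ for all }u\}$ and the hyperbolic cross $\{j:|j|\le|v|\}$. Inside it, the size of a level decreases geometrically with the distance to the vertex. Outside it, the energy allowed by the Besov condition does the same. This is why no logarithm appears and no extremal problem has to be solved.

The two settings differ only in the number of vertices. Its logarithm is the cost of the union bound, and also the gain from hiding the signal at a random vertex. As in [2], the results concern rates, and we make no claim about sharp constants.

## Appendix A

### A.1. Proof of Theorems 4.1 and 4.2

Put $K=\#\mathcal V$ and $w=r^2/\varepsilon^2$. Since $1\le\ell\le\log\varepsilon^{-1}\le\varepsilon^{-1}$, we have $\varepsilon^{-3}\le2^{(1+4\gamma)t}\le\varepsilon^{-4}$. Hence $t>0$ and $t\asymp\log\varepsilon^{-1}$. By (1) and (2),
$$w=\sqrt{\ell\,2^t}\ge1,\qquad \ell\lesssim 2^t,\qquad t-m<|v|\le t\quad(v\in\mathcal V).\tag{3}$$
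Moreover,
$$\log(1+K)\asymp\ell.\tag{4}$$
For known smoothness this is trivial. In the adaptive setting $\gamma/s_1$ ranges over $(0,1)$, so $v_1$ takes every integer value in $[0,t)$. Thus $t\le K\le(1+t)^m$, which gives (4).

From here on the two settings are treated together. Propositions A.1 and A.2 give the upper bound, and Proposition A.3 gives the lower bound.

**Proposition A.1.** *Let $s\in\mathcal S$ and $\Lambda=\Lambda(v(s))$. For every $f\in B^s_{2,\infty}(R)$,*
$$D_\Lambda\lesssim2^t\qquad\text{and}\qquad\sum_{j\notin\Lambda}\|\theta_j\|^2\lesssim r^2.\tag{5}$$

**Proof.** Write $v=v(s)$, $x=j-v$ and $p=\sum_u(x_u)_+$.

If $j\in\Lambda$, then $|j|-|v|=2p-\|x\|_1\le-\|x\|_1/3$. Therefore
$$2^{|j|}\le2^t\,2^{-\|x\|_1/3}.$$

If $j\notin\Lambda$, then $p>\|x\|_1/3$. Define $h$ by $\max_uj_us_u=\gamma(t+h)$. Since $p>0$, some $j_u\ge v_u+1>\gamma t/s_u$, so $h>0$. For every $u$ we have $j_u\le\gamma(t+h)/s_u$, and thus $(x_u)_+\le h\gamma/s_u+1$. Summing and using (1) gives $p\le h+m$. Therefore
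$$\|\theta_j\|^2\le R^2r^2\,4^{-\gamma h}\le4^{\gamma m}R^2r^2\,4^{-\gamma\|x\|_1/3}.$$

Now sum the two displays over $x$, using $\sum_{x\in\mathbb Z^m}\rho^{\|x\|_1}=\big(\frac{1+\rho}{1-\rho}\big)^m$ for $0<\rho<1$. ∎

**Proposition A.2.** *Consider, for each $\varepsilon$, a family of $K'$ sets with $\log(1+K')\lesssim\ell$. Suppose that for each $s\in\mathcal S$ some member satisfies (5) for all $f\in\mathcal F^s(R)$. Then the test of the family satisfies the upper bound of Definition 3.1.*

**Proof.** Under $\mathcal H_0$ each $T_\Lambda$ is chi-square with $D_\Lambda$ degrees of freedom. By the union bound, the type I error is at most $\alpha/2$.

Let $f\in\mathcal H_a(C)$ and choose a member $\Lambda$ satisfying (5). Write $D=D_\Lambda$, let $q$ be its threshold, and put $y=\log(2K'/\alpha)\lesssim\ell$. For $X\sim\chi^2_D$ and $0<\lambda\le\frac14$,
$$\mathbb Ee^{\lambda(X-D)}=e^{-\lambda D}(1-2\lambda)^{-D/2}\le e^{2D\lambda^2}.$$
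Markov's inequality gives $q-D\le2D\lambda+y/\lambda$. Taking $1/\lambda=4+\sqrt{D/y}$ and using (3), we get
$$q-D\le3\sqrt{Dy}+4y\lesssim w.\tag{6}$$

Under $\mathbb P_f$, the statistic $T_\Lambda$ has mean $D+b$ and variance $2D+4b$, where $b=\varepsilon^{-2}\sum_{j\in\Lambda}\|\theta_j\|^2$. By (5) and (6), once $C$ exceeds a constant we have $b\ge C^2w/2$ and $q-D\le b/2$. Since $D\lesssim w^2$ and $w\ge1$, Chebyshev's inequality gives
$$\mathbb P_f(\Delta=0)\le\mathbb P_f(T_\Lambda\le q)\le\frac{2D+4b}{(b/2)^2}\lesssim C^{-4}+C^{-2}.$$
This is at most $\alpha/2$ for all $C$ above a constant $C_+(m,\gamma,R,\alpha)$. ∎

**Proposition A.3.** *The lower bound of Definition 3.1 holds for the balls $B^s_{2,\infty}(R)$.*

**Proof.** Let $0<C\le R$. Draw $v$ uniformly from $\mathcal V$. Give the entries of $\theta_v$ the values $\pm Cr\,2^{-|v|/2}$ with independent fair signs, and set all other coefficients to zero. The resulting $f$ has $\|f_i\|_2=Cr$. If $v=v(s)$, then $\max_uv_us_u\le\gamma t$, so $f\in B^s_{2,\infty}(R)$. Thus $f$ always lies in $\mathcal H_a(C)$, while $0\in\mathcal H_0$.

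Let $L$ be the density of the mixture of the laws $\mathbb P_f$ with respect to $\mathbb P_0$, and let $f'$ be an independent copy of $f$. Gaussian integration gives $\mathbb E_0L^2=\mathbb E\exp(\varepsilon^{-2}\langle f,f'\rangle)$. The inner product vanishes unless the two vertices coincide. By $\cosh z\le e^{z^2/2}$ and (3),
$$\mathbb E_0(L-1)^2=\frac1{K^2}\sum_{v\in\mathcal V}\Big[\cosh\big(C^2w\,2^{-|v|}\big)^{2^{|v|}}-1\Big]\le\frac{\exp(2^{m-1}C^4\ell)-1}{K}.$$
By (4), the right side is at most $1$ for all $\varepsilon$ when $C$ is below a positive constant. Every test then satisfies
$$\mathcal R_\varepsilon(\Delta,C)\ge\mathbb E_0\big[\Delta+(1-\Delta)L\big]\ge\mathbb E_0\min(1,L)=1-\tfrac12\mathbb E_0|L-1|\ge\tfrac12.$$
Since $\alpha<\frac12$, the lower bound follows. ∎

This proves Theorems 4.1 and 4.2.

### A.2. Proof of Proposition 5.1

The *energy* of a level $j$ means $\|\theta_j\|^2$. All coefficients not mentioned are zero.

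**Known smoothness.** Let $v_u=\lceil\gamma t/s_u\rceil\ge1$. Put energy $4^{-s_1}R^2r^2$ on each level
$$(v_1,z,0,\dots,0),\qquad0\le z<v_2.$$
These levels satisfy $\max_uj_us_u\le\gamma t+s_1$, so $f\in B^s_{2,\infty}(R)$. As $\varepsilon\to0$, the ratio $\|f_i\|_2^2/r^2=4^{-s_1}R^2v_2$ tends to infinity, so eventually $f\in\mathcal H_a(C)$. None of these levels belongs to $Q(v)$. The statistic therefore has the same law under $f$ as under $0$, and the risk is at least $1$ whatever the threshold.

**Adaptive setting.** The printed thresholds are at least those of the box test. It is thus enough to bound the type II error of the box test from below.

Take $s_u=m\gamma$ for all $u$, and let $\varepsilon\to0$ along values for which $t=mn$ with $n\in\mathbb N$. Put $\delta=\min(R^2,1)$ and fix an integer $M\ge C^2/\delta$. Define
$$h_1=0,\qquad h_{g+1}=h_g+\lceil4^{m\gamma h_g}\rceil.$$
For $n>h_{M+1}$ and $1\le g\le M$, let group $g$ consist of the levels
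$$(n+h_g,\ n-z,\ n,\dots,n),\qquad h_g<z\le h_{g+1}.$$
Give each group the energy $\delta r^2$, shared equally among its levels. A level of group $g$ receives at most $\delta\,4^{-m\gamma(n+h_g)}$, so $f\in B^s_{2,\infty}(R)$. Also $\|f_i\|_2^2=M\delta r^2$, so $f\in\mathcal H_a(C)$.

Suppose that a box $Q(v)$ with $|v|=mn$ meets group $g$. Then $v_1>n+h_g$, $v_2>n-h_{g+1}$, and $v_u>n$ for $u\ge3$. It follows that
$$n+h_g<v_1<n+h_{g+1}.$$
The box therefore meets only one group, and its statistic has noncentrality $b\le w$. All coordinates of $v$ exceed $n-h_{M+1}$ and they sum to $mn$. Hence the number of such boxes is bounded as $n\to\infty$, and each has $D=(1+o(1))2^t$ degrees of freedom.

For $X\sim\chi_D^2$, the Berry–Esseen theorem [4, Section XVI.5] states that the distribution function of $(X-D)/\sqrt{2D}$ is uniformly within $O(D^{-1/2})$ of the standard normal one. Since $w^2=\ell2^t$ and $e^\ell\asymp t$, it gives
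$$\mathbb P\big(X>D+\tfrac32w\big)=t^{-9/16+o(1)}.$$
The family has $K'\ge t$ members, so this probability eventually exceeds $\alpha/(2K')$. The threshold of such a box is then at least $D+\frac32w$. By Chebyshev's inequality, the box rejects under $f$ with probability at most
$$\frac{2D+4w}{(w/2)^2}\le\frac8\ell+\frac{16}w\longrightarrow0.$$

The statistics of all remaining boxes have their null laws, and together they reject with probability at most $\alpha/2$. The type II error is thus at least $1-\alpha/2-o(1)$, which eventually exceeds $\alpha$. ∎

### A.3. Proof of Proposition 5.2

A function carried by a single level belongs to $N^s(R)$ if and only if it belongs to $B^s_{2,\infty}(R)$. The proof of Proposition A.3 therefore gives the lower bound for $N^s(R)$ too.

For the upper bound we check the assumptions of Proposition A.2. Every box of the family has $D_{Q(v)}\le2^{t+m}$. There is one box for known smoothness and there are at most $(t+2)^m$ in the adaptive setting, so $\log(1+K')\lesssim\ell$.

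For each $s\in\mathcal S$, some box has $v_us_u\ge\gamma(t-m)$ for all $u$. This is clear for known smoothness. In the adaptive setting, the integers $\lceil\gamma(t-m)_+/s_u\rceil$ sum to at most $t$, and we increase the first one until the sum is $\lceil t\rceil$. For this box and $f\in N^s(R)$,
$$\sum_{j\notin Q(v)}\|\theta_j\|^2\le\sum_{u=1}^mR^24^{-v_us_u}\le m\,4^{\gamma m}R^2r^2,$$
so (5) holds.

Finally, let $m=1$ and $f\in B^s_{2,\infty}(R)$. Then $s_1=\gamma$ and $v=\lceil t\rceil$, and the energy outside $Q(v)$ is at most $R^2r^2/(1-4^{-\gamma})$. The printed threshold uses $D+1$ degrees of freedom in place of $D$. This lowers the type I error, and (6) applied with $D+1$ still gives $q-D\lesssim w$. The rest of the proof of Proposition A.2 is unchanged. ∎

## References

[1] P. Abry, M. Clausel, S. Jaffard, S. Roux, B. Vedel, Hyperbolic wavelet transform: an efficient tool for multifractal analysis of anisotropic textures, arXiv:1210.1944, 2012.

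[2] J. Aston, F. Autin, G. Claeskens, J.-M. Freyermuth, C. Pouet, Minimax optimal procedures for testing the structure of multidimensional functions, Appl. Comput. Harmon. Anal. 46 (2019) 288–311.

[3] Y. Baraud, Non-asymptotic minimax rates of testing in signal detection, Bernoulli 8 (2002) 577–606.

[4] W. Feller, An Introduction to Probability Theory and Its Applications, vol. II, second ed., Wiley, New York, 1971.

[5] M. Griebel, S. Knapek, Optimized tensor-product approximation spaces, Constr. Approx. 16 (2000) 525–540.

[6] Y.I. Ingster, Asymptotically minimax hypothesis testing for nonparametric alternatives I–III, Math. Methods Statist. 2 (1993) 85–114, 171–189, 249–268.

[7] Y.I. Ingster, B. Laurent, C. Marteau, Signal detection for inverse problems in a multidimensional framework, Math. Methods Statist. 23 (2014) 279–305.

[8] Y.I. Ingster, N. Stepanova, Estimation and detection of functions from anisotropic Sobolev classes, Electron. J. Stat. 5 (2011) 484–506.

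[9] Y.I. Ingster, I.A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, New York, 2003.

[10] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000) 1302–1338.

[11] M. Schäfer, T. Ullrich, B. Vedel, Hyperbolic wavelet analysis of classical isotropic and anisotropic Besov–Sobolev spaces, arXiv:1912.08034, 2019.

[12] S. Schluttenhofer, J. Johannes, Adaptive minimax testing in inverse Gaussian sequence space models, arXiv:2002.07623, 2020.

[13] V.G. Spokoiny, Adaptive hypothesis testing using wavelets, Ann. Statist. 24 (1996) 2477–2498.
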